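# Ranks in place of the latent sample: a reduction for sparse semiparametric Gaussian copulas, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

Rank-based methods for high-dimensional Gaussian copulas have been matched with their Gaussian counterparts one problem at a time. This paper proves a comparison that applies to arbitrary procedures. The correlation matrix is assumed to have bounded matrix $\ell_1$-norm and smallest eigenvalue bounded away from zero. The benchmark is an oracle that sees $n$ latent Gaussian vectors in dimension $p$, with correlations shrunk by a fixed factor. From the ranks of $O(n\log^2(np))$ observations we construct a signed measure that turns every bounded Hilbert-valued oracle statistic into a rank statistic with no larger mean squared error, up to a polynomially small additive term. The dimension is arbitrary, and $O(n)$ observations suffice if $p$ is polynomial in $n$ and the absolute off-diagonal row sums are polynomially small. Tests and support recovery rules therefore transfer to the copula model. On subclasses closed under shrinkage toward the identity, so do minimax bounds for homogeneous functionals, up to constants. One more logarithmic factor in the sample size gives the same for the matrix $\ell_1$- and $\ell_2$-norms. For these norms we show that no such comparison holds with a sample size free of $p$.

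Keywords and phrases: Cluster expansion, Correlation matrix, Gaussian copula, Minimax risk, Oracle, Rank statistics, Sparsity.

## 1. INTRODUCTION

Many variables look normal only after a change of scale, and the right scale is seldom known. The following model leaves it unspecified.

> *The semiparametric Gaussian copula model.* For some unknown strictly increasing functions $f_1,\dots,f_p$ and some correlation matrix $\Sigma=(\sigma_{jl})$,
> $$(f_1(X_1),\dots,f_p(X_p))'\sim N_p(0,\Sigma).\tag{1}$$

An oracle that knows the $f_j$ can work with the latent Gaussian sample, whereas the statistician has its ranks. For fixed $p$ the difference is well understood [7, 8]. For large $p$, Xue and Zou [21] showed that thresholding a rank correlation matrix attains the Gaussian minimax rate of [4] over weak $\ell_q$ balls, under the matrix $\ell_1$- and $\ell_2$-norms. In their simulations it nearly matches the oracle. Two questions follow.

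1. Can ranks reproduce what the oracle achieves, whatever the procedure and the sparse parameter space?
2. Must the number of observations needed for this depend on the dimension?

Fix $\kappa\ge1$ and let $0<\rho\le\kappa$. We work inside

$$\mathcal S=\{\Sigma:\ \sigma_{jj}=1,\ \ \|\Sigma-I\|_{\ell_1}\le\rho,\ \ \Sigma\succeq\kappa^{-1}I\},\tag{2}$$

where $\|\cdot\|_{\ell_a}$ is the operator norm induced by the vector $\ell_a$-norm. For suitable $\rho$ and $\kappa$, this class contains the well-conditioned members of any weak $\ell_q$ ball with $q<1$ and bounded radius. Put

$$\Sigma_t=I+t(\Sigma-I).$$

Call $\Theta\subset\mathcal S$ *star-shaped* if $\Sigma_t\in\Theta$ whenever $\Sigma\in\Theta$ and $0\le t\le1$. The usual sparsity and banding constraints have this property.

We write $Z$ for an $n\times p$ latent sample, and a subscript on $E$ or $\Pr$ gives the correlation matrix of the data. The constants $c,C>0$ depend only on $\kappa$.

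**Theorem 1.** *There are constants $\lambda\in(0,1)$ and $C_0$, depending only on $\kappa$, with the following property. Let $n\ge1$, $p\ge2$, $0<\delta<1$ and*

$$K=\Big\lceil C_0\Big\{1+\frac{\log(np/\delta)}{\log(2+1/\rho)}\Big\}\Big\rceil .\tag{3}$$

*From the ranks of $2K^2n$ observations of model (1), one can construct a finite signed measure $\nu$ on $\mathbb R^{n\times p}$, of total mass one, such that*

$$E_\Sigma\Big\|\int h\,d\nu\Big\|^2\le E_{\Sigma_\lambda}\|h(Z)\|^2+\delta\sup\|h\|^2\tag{4}$$

*for every $\Sigma\in\mathcal S$ and every bounded measurable $h$ with values in a real separable Hilbert space.*

Given an oracle statistic $T$ and a target $\vartheta$, take $h=T-\vartheta$. Then (4) says that the rank statistic $\int T\,d\nu$ estimates $\vartheta$ as accurately as $T$ does at $\Sigma_\lambda$, apart from the last term. One measure serves all statistics and all targets.

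The choice $\delta=(np)^{-10}$ gives $K=O(\log(np))$. If moreover $p\le n^{a}$ and $\rho\le n^{-b}$ for fixed $a,b>0$, then $K$ is bounded and only a constant factor in the sample size is lost.

For a given estimand and loss, let $\mathcal R_N(\Theta)$ be the minimax risk of estimators based on the ranks of $N$ observations. Let $\mathcal O_n(\Theta)$ be that of the oracle with $n$ observations. Clearly $\mathcal O_N(\Theta)\le\mathcal R_N(\Theta)$.

**Theorem 2.** *Let $\Theta\subset\mathcal S$ be star-shaped, and let $\lambda,\delta,K$ be as in Theorem 1.*

*(i) Let $g$ be Hilbert-valued, with $g(tA)=t^dg(A)$ for $0<t\le1$ and $\|g(\Sigma-I)\|\le B$ on $\Theta$. For estimating $g(\Sigma-I)$ under squared error, if $N\ge2K^2n$ then*
$$\mathcal R_N(\Theta)\le\lambda^{-2d}\{\mathcal O_n(\Theta)+4B^2\delta\}.$$

*(ii) For estimating $\Sigma$ under the squared matrix $\ell_1$- or $\ell_2$-norm, if $N\ge CK^2n\log(2p/\delta)$ then*
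$$\mathcal R_N(\Theta)\le C\{\mathcal O_n(\Theta)+\delta\}.$$

Part (i) covers the matrix itself under Frobenius loss, every norm of $\Sigma-I$, and the quadratic functional studied in [6]. Neither part requires a formula for the oracle's risk. The next theorem answers the second question.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge1$ and $\varepsilon>0$ there are $p$ and a star-shaped class $\Theta$ such that, under the squared matrix $\ell_1$- or $\ell_2$-norm,*
$$\mathcal O_1(\Theta)\le\varepsilon\qquad\text{and}\qquad\mathcal R_N(\Theta)\ge c_0/N .$$
*The members of $\Theta$ are block diagonal, with $2\times2$ blocks and correlations of magnitude at most $1/2$.*

Earlier high-dimensional results control one rank correlation matrix in a chosen norm. Entrywise bounds appear in [12, 20, 21] and spectral bounds in [2, 15]. Zhao [22] recently showed that the normal-scores matrix is within $O((\log p+\log\log n)/n)$ of the oracle's sample correlation matrix, entry by entry. Such bounds transfer the procedures that are stable in the chosen norm, and for those procedures they are sharper than Theorem 2. Procedures that pool many individually undetectable correlations have had to be rebuilt for ranks separately, as in [10]. Theorem 1 places no stability condition on the procedure.

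The proof borrows several ideas. Stefanski [17] used imaginary noise to remove bias. The sine series that undoes the arcsine law is Krivine's device [9]. Our weights come from the zeros of the truncated exponential series, studied by Szegő [18]. Smoothing signs by splitting the covariance is due to Barber and Kolar [2], and we bound cumulants with the forest formula of [1, 3]. The main new step is inequality (10) below, which shows that cancelling $O(\log p)$ orders of bias gives a second-moment bound for all functions of $p$ variables.

Section 2 proves Theorems 1–3, Section 3 treats sparse recovery and testing, and Section 4 discusses limitations. Inequality (10) is proved in the Appendix.

## 2. MAIN RESULTS

Write $\mathrm{He}_a$ for the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum_a t^a\mathrm{He}_a(x)/a!$.

### 2.1 Proof of the lower bound

We prove Theorem 3. Fix $0<b\le1/2$ with $b^2<\varepsilon$.

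The ranks of $N$ bivariate observations take at most $(N!)^2$ values. Their laws at $(N!)^2+1$ distinct correlations in $(0,b]$ are therefore linearly dependent, with coefficients that sum to zero. Normalizing the positive and negative coefficients gives two distinct priors $\pi_+$ and $\pi_-$ under which the ranks have the same law. Both have finite support, so for some $k$ their $k$th moments $m_+$ and $m_-$ differ.

Let $\theta=1/(4\sqrt N)$ and $s\in\{-1,1\}$. Consider matrices with $2J+1$ bivariate blocks, whose correlations are

$$s\theta;\qquad b,\dots,b\ \ (J\text{ times});\qquad r_1,\dots,r_J\in\operatorname{supp}\pi_s .$$

Require that

$$\Big|J^{-1}\sum_i r_i^k-m_s\Big|\le|m_+-m_-|/4.\tag{5}$$

Let $\Theta$ consist of all $\Sigma_t$ with $\Sigma$ of this form and $0\le t\le1$.

A standard normal pair with correlation $r$ satisfies $E\,\mathrm{He}_k(Z_1)\mathrm{He}_k(Z_2)=k!\,r^k$. By averaging over the blocks of a single observation, the oracle can thus estimate both $t$ and $t^kJ^{-1}\sum_i r_i^k$ with mean squared error $O(1/J)$, uniformly on $\Theta$. By (5) it obtains $\hat t\in[0,1]$ and a sign $\hat s$ such that $\Pr(\hat s\ne s)\to0$ as $J\to\infty$, uniformly for $t$ bounded away from zero.

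Estimate the first correlation by $\hat t\hat s\theta$ and all others by zero. In either norm the risk is at most
$$b^2+2E(\hat t-t)^2+8t^2\Pr(\hat s\neq s)=b^2+o(1),$$
uniformly on $\Theta$.

For rank estimators take $t=1$, a uniform sign $s$, and independent $r_i\sim\pi_s$. The ranks of the last $2J$ blocks are then independent of the pair formed by $s$ and the first block. The two possible laws of the first block's latent sample have Kullback–Leibler divergence $2N\theta^2/(1-\theta^2)\le2/15$. By Pinsker's inequality, the Bayes risk for its correlation is at least an absolute constant times $\theta^2$.

This estimate may be restricted to $[-1,1]$, and (5) holds with probability tending to one. Hence the bound persists on $\Theta$ when $J$ is large. Both operator norms dominate each entry, which completes the proof. ∎

### 2.2 The signed measure and the upper bound

Put

$$L=4\kappa+2,\qquad A=32\kappa^2,\qquad\lambda=\frac1{(168A)^2L},\qquad\beta=\min(1/4,\,L\rho).$$

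Since $\log(1/\beta)\ge c\log(2+1/\rho)$, a large $C_0$ in (3) makes $np\beta^K/\delta$ smaller than any prescribed constant. We first build a substitute for one latent observation.

*Linearizing the correlations.* For two observations $x,x'$, the vector $V=\operatorname{sign}(x-x')$ is a function of the ranks. It is also the sign of an $N(0,\Sigma)$ vector, so $EV_jV_l=\tau_{jl}=(2/\pi)\arcsin\sigma_{jl}$.

Write $\sin(\pi x/2)=\sum_kc_kx^k$. From $K$ independent sign vectors form

$$\eta_j=\sum_{k=1}^K\sqrt{c_k}\;V_j^1V_j^2\cdots V_j^k,\qquad j=1,\dots,p,$$

with any fixed choice of complex square roots. Then $|\eta_j|\le\sum_k|c_k|^{1/2}\le3$. Reversing $V^1$ shows that $\eta$ and $-\eta$ have the same law. Products of different lengths are uncorrelated, so for $j\ne l$,

$$E\eta_j\eta_l=\sum_{k\le K}c_k\tau_{jl}^k=:\tilde\sigma_{jl}.$$

Let $\tilde\Sigma$ have these off-diagonal entries and unit diagonal. Since $|\tau_{jl}|\le|\sigma_{jl}|\le\min(\rho,1)$ and $\sum_{k>K}|c_k|\le e^{2\pi}4^{-K}$,

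$$|\tilde\sigma_{jl}-\sigma_{jl}|\le e^{2\pi}\beta^K|\sigma_{jl}|.\tag{6}$$

For large $C_0$ it follows that $|\tilde\sigma_{jl}|\le2|\sigma_{jl}|$, that $\tilde\Sigma\succeq I/(2\kappa)$, and that $\|\tilde\Sigma_\lambda-I\|_{\ell_2}\le1/4$.

*Cancelling the higher orders.* Define complex numbers $u_1,\dots,u_K$ by $\prod_r(1+u_rz)=\sum_{k=0}^Kz^k/k!$. Then

$$\sum_ru_r=1,\qquad\sum_ru_r^k=0\ \ (2\le k\le K),\qquad\sum_r|u_r|\le4.\tag{7}$$

The identities follow by taking logarithms. For the inequality, suppose that $|z|\le K/4$. The omitted tail of $e^z$ is then at most $4^{-K-1}e^K<e^{-K/4}\le|e^z|$. So the polynomial has no zero in this disc, and $|u_r|\le4/K$.

Let $w_r=\sqrt{\lambda u_r}$, and let $\eta^1,\dots,\eta^K$ be independent copies of $\eta$. These use $2K^2$ observations in all. The power series $\Lambda(\xi)=\log E\prod_j(1+\eta_j\xi_j)$ is even, with quadratic part $\sum_{j<l}\tilde\sigma_{jl}\xi_j\xi_l$. In $\sum_r\Lambda(w_r\xi)$, its part of degree $2k$ is multiplied by $\lambda^k\sum_ru_r^k$. Thus (7) gives, near $\xi=0$,

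$$E\prod_{j,r}(1+w_r\eta^r_j\xi_j)=\exp\Big(\lambda\sum_{j<l}\tilde\sigma_{jl}\xi_j\xi_l\Big)+O(\|\xi\|^{2K+2}).\tag{8}$$

*The density.* Define $e_{j,a}$ by $\prod_r(1+w_r\eta_j^rz)=\sum_ae_{j,a}z^a$. With $\varphi$ the standard normal density, put

$$\psi(x)=\prod_{j=1}^p\Big\{\varphi(x_j)\sum_{a=0}^Ke_{j,a}\mathrm{He}_a(x_j)\Big\}.$$

This complex-valued function is determined by the ranks and satisfies

$$\int e^{\xi'x}\psi(x)\,dx=e^{\xi'\xi/2}\prod_{j,r}(1+w_r\eta^r_j\xi_j).\tag{9}$$

In particular $\int\psi=1$.

Let $Q=N(0,\tilde\Sigma_\lambda)$. By (8) and (9), $\int\phi\psi$ is unbiased for $\int\phi\,dQ$ when $\phi$ is a polynomial of degree at most $2K$. We need a statement without any restriction on the degree, namely

$$E\Big|\int\phi(x)\psi(x)\,dx\Big|^2\le\exp(p\beta^K)\int|\phi|^2\,dQ\qquad\text{for all }\phi\in L^2(Q).\tag{10}$$

This is proved in the Appendix.

*Proof of Theorem 1.* Build independent copies $\psi_1,\dots,\psi_n$, and let $\nu$ have density $\operatorname{Re}\prod_i\psi_i(z_i)$. Its total mass is one.

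Inequality (10) bounds the norm of a linear map between $L^2$ spaces, and such norms multiply under tensor products. Applying this to each coordinate of $h$ gives

$$E\Big\|\int h\,d\nu\Big\|^2\le\exp(np\beta^K)\int\|h\|^2\,dQ^{\otimes n}.$$

By (6) and Pinsker's inequality, the total variation distance between $Q^{\otimes n}$ and $N(0,\Sigma_\lambda)^{\otimes n}$ is at most $C\sqrt{np}\,\beta^K$. Hence (4) holds when $C_0$ is large. ∎

### 2.3 Proof of Theorem 2

For (i), we may assume that the oracle estimator satisfies $\|T\|\le B$. Put $\hat g=\lambda^{-d}\int T\,d\nu$ and apply (4) to
$$h=T-g(\Sigma_\lambda-I)=T-\lambda^dg(\Sigma-I).$$
The claim follows because $\Sigma_\lambda\in\Theta$ and $\|h\|\le2B$.

For (ii), fix $a\in\{1,2\}$ and $r^2>\mathcal O_n(\Theta)$, and take an oracle estimator with maximal risk at most $r^2$. Replace it by a nearest point $T$ in the closure of $\Theta$, which at most doubles its error. Then $\tilde T=I+(T-I)/\lambda$ satisfies, for all $\Sigma\in\Theta$,

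$$E_{\Sigma_\lambda}\|\tilde T-\Sigma\|^2_{\ell_a}\le4r^2/\lambda^2,\qquad\|\tilde T-\Sigma\|_{\ell_1}\le2\kappa/\lambda.\tag{11}$$

Construct independent measures $\nu_1,\dots,\nu_m$ with $m=\lceil80\log(2p/\delta)\rceil$. For each norm we define below when a matrix is *acceptable*. The estimator is an acceptable member of $\Theta$ if there is one, and $I$ otherwise. Both definitions are versions of the median of means; see [14] for related matrix estimators.

*The $\ell_1$-norm.* Define $\Psi:\mathbb R^p\to L^2(\mathbb R)^p$ by $\Psi(x)_l=1_{(0,x_l]}-1_{(x_l,0]}$, so that $\|\Psi(x)-\Psi(y)\|^2=\|x-y\|_1$. Let a subscript $j$ denote the $j$th column of a matrix, and put $Y_{ij}=\int\Psi(\tilde T_j)\,d\nu_i$. By (4) and (11),

$$E\|Y_{ij}-\Psi(\Sigma_j)\|^2\le v:=2(r+\kappa\delta)/\lambda.$$

Call $\Gamma$ acceptable if, for every $j$, more than half of the $Y_{ij}$ lie within $2\sqrt v$ of $\Psi(\Gamma_j)$. By the inequalities of Markov and Hoeffding, $\Sigma$ is acceptable with probability at least $1-pe^{-m/8}$. Two majorities intersect, so any two acceptable matrices are within $16v$ of each other in the matrix $\ell_1$-norm.

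*The $\ell_2$-norm.* Put $Y_i=\int\tilde T\,d\nu_i$. Applying (4) to $h=(\tilde T-\Sigma)u$ for each unit vector $u$ gives

$$E(Y_i-\Sigma)^2\preceq v^2I,\qquad v^2:=4(r^2+\kappa^2\delta)/\lambda^2.$$

Let $P_i(\Gamma)$ be the spectral projection of $Y_i-\Gamma$ onto the eigenvalues of magnitude above $10v$. Call $\Gamma$ acceptable if $\sum_iP_i(\Gamma)\preceq(m/32)I$.

We have $EP_i(\Sigma)\preceq I/100$. The matrix Chernoff bound [19] states that independent random projections with means at most $\mu I$ satisfy
$$\Pr\Big(\big\|\sum\nolimits_iP_i\big\|_{\ell_2}\ge t\Big)\le p\,e^{(e-1)m\mu-t}.$$
So $\Sigma$ is acceptable with probability at least $1-pe^{-m/80}$.

Suppose that $\Sigma$ and $\Gamma$ are both acceptable. Let $\Delta=\Gamma-\Sigma$, and take a unit vector $u$ with $|u'\Delta u|=\|\Delta\|_{\ell_2}$. For some $i$, both $P_i(\Sigma)u$ and $P_i(\Gamma)u$ have length at most $1/4$. With $x=u-P_i(\Sigma)u$ and $y=u-P_i(\Gamma)u$,

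$$\tfrac12\|\Delta\|_{\ell_2}\le|y'\Delta x|\le\|(Y_i-\Sigma)x\|+\|(Y_i-\Gamma)y\|\le20v.$$

For either norm, the squared error is therefore at most $C(r^2+\delta)$ with probability at least $1-\delta$. It never exceeds $4\kappa^2$. Letting $r^2$ decrease to $\mathcal O_n(\Theta)$ proves (ii). ∎

## 3. SPARSE RECOVERY AND TESTING

Xue and Zou [21] recover the support of $\Sigma$ when every nonzero entry exceeds the entrywise noise level. Structural knowledge about the support can allow recovery below that level, and tests can succeed far below it. The next result covers every such rule.

**Theorem 4.** *In the setting of Theorem 1, let $T(Z)$ take values in a finite set, and let $\hat T$ be a value $v$ that maximizes $\nu(T=v)$. Then for every $\Sigma\in\mathcal S$ and every $v$,*
$$\Pr\nolimits_\Sigma(\hat T\ne v)\le4\Pr\nolimits_{\Sigma_\lambda}(T(Z)\ne v)+4\delta.$$

*Proof.* Represent the values by orthonormal vectors $e_v$, and put $h=e_T-e_v$. Then $\|h\|^2=2\cdot1\{T\neq v\}$. If $\hat T\ne v$, another basis vector is at least as close to $\int e_T\,d\nu$ as $e_v$ is. In that case $\|\int h\,d\nu\|^2\ge1/2$. Now apply Markov's inequality and (4). ∎

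The matrices $\Sigma$ and $\Sigma_\lambda$ have the same support and the same signs, and $I_\lambda=I$. Within $\mathcal S$, every Gaussian guarantee for support recovery or for testing independence thus yields one in model (1). The sample size is multiplied by $2K^2$ and the required signal strength by $1/\lambda$.

**Remark.** The construction uses only the signs of differences within disjoint pairs of observations. The difference of two independent copies of an elliptical vector is elliptical with the same scatter matrix [11]. When the margins are continuous, its sign vector has the same law as in the Gaussian case. Theorems 1, 2 and 4 therefore hold unchanged for data from an elliptical copula, with the Gaussian oracle still serving as the benchmark.

## 4. DISCUSSION

Theorem 1 compares two experiments through second moments, in the spirit of the "less noisy" ordering of channels [13]. It does not produce a simulated Gaussian sample, and we give no efficient algorithm for integrating a general statistic against $\nu$.

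Three limitations remain.

1. Theorem 3 shows that some dependence on $p$ is necessary, but its dimension is extremely large. We do not know whether the logarithmic factors are needed when $\log p=o(n)$. Because of them, Theorem 2 does not recover the exact rate of [21].
2. The factor $\lambda$ is of order $\kappa^{-5}$ and has not been optimized. It is the reason that Theorem 2 requires a star-shaped class.
3. The cumulant bound in the Appendix uses summable rows. We do not know whether bounded eigenvalues alone suffice.

## APPENDIX A. TECHNICAL PROOFS

Below, $\|\cdot\|_t$ denotes the $L^t$-norm of a random variable. We use three published results.

*Hypercontractivity* [16]. Let $t\ge2$. A polynomial $P$ of degree $a$ in independent signs or standard normal variables satisfies $\|P\|_t\le(t-1)^{a/2}\|P\|_2$. For standard normal $W$, put $U_sf(x)=Ef(sx+\sqrt{1-s^2}\,W)$. This operator multiplies the Hermite component of degree $a$ by $s^a$, and $\|U_sf\|_t\le\|f\|_2$ when $s^2\le1/(t-1)$. These statements also hold for complex-valued functions.

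*The Gaussian Hölder inequality* [5]. Let $G_1,\dots,G_s$ be jointly Gaussian vectors, each standard normal, with joint covariance at most $tI$. Then $E\prod_j|h_j(G_j)|\le\prod_j\|h_j(G_j)\|_t$.

*The forest formula* [1, 3]. Let $(\mu_j)_{j\in S}$ be jointly Gaussian centered vectors with cross-covariances $C_{jl}$. Let the $h_j$ be smooth, with derivatives of polynomial growth. Their joint cumulant is

$$\operatorname{cum}(h_j(\mu_j):j\in S)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}E_t\Big[\prod_{\{j,l\}\in\mathcal T}(\nabla_j'C_{jl}\nabla_l)\prod_{j\in S}h_j\Big]dt.$$

The sum is over spanning trees on $S$. Under $E_t$, each $C_{jl}$ with $j\neq l$ is multiplied by the smallest $t_e$ on the path from $j$ to $l$. The result is again a covariance matrix.

**Lemma 1.** *Let $G^0,\dots,G^M$ be independent, with $G^i\sim N_p(0,\Gamma^i)$ for correlation matrices $\Gamma^i\succeq I/(2\kappa)$. Suppose that $|\Gamma^i_{jl}|\le\gamma_{jl}$ for $j\ne l$, where $\gamma$ is symmetric and $\sum_{l\ne j}\gamma_{jl}\le2\kappa$. Write $G_j=(G_j^0,\dots,G^M_j)$. Then there are weights $\omega(S)\ge0$ with*
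$$\sum_{S\ni j,\ |S|=s}\omega(S)\le A^s\qquad\text{for all }j\text{ and }s,$$
*such that all complex functions $h_j$ of polynomial growth satisfy*
$$|\operatorname{cum}(h_j(G_j):j\in S)|\le\omega(S)\prod_{j\in S}\|h_j(G_j)\|_L .$$

*Proof.* For singletons take $\omega=1$. Now let $s=|S|\ge2$.

Write $G_j=\mu_j+(2\kappa)^{-1/2}W_j$, where $\mu$ is Gaussian and the $W_j$ are independent standard normal vectors, independent of $\mu$. Put $\tilde h_j(\mu_j)=E[h_j(G_j)\mid\mu_j]$. Replacing each $h_j(G_j)$ by $\tilde h_j(\mu_j)$ preserves the expected product over every subset of $S$, and hence the cumulant. Bessel's inequality for Hermite polynomials gives

$$\|\nabla^d\tilde h_j(\mu_j)\|^2_{\rm HS}\le(2\kappa)^d\,d!\;E[|h_j(G_j)|^2\mid\mu_j].$$

Apply the forest formula. Here $C_{jl}$ is diagonal, with norm at most $\gamma_{jl}$. For a tree with degrees $d_j$, repeated use of Cauchy–Schwarz bounds the integrand by $\prod_e\gamma_e\prod_j\|\nabla^{d_j}\tilde h_j\|_{\rm HS}$. Furthermore,

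$$E_t\prod_jE[|h_j(G_j)|^2\mid\mu_j]^{1/2}\le\Big(E_t\prod_j|h_j(G_j)|^2\Big)^{1/2}\le\prod_j\|h_j(G_j)\|_L .$$

The last step is the Gaussian Hölder inequality, since the joint covariance of the $G_j$ under $E_t$ is at most $(1+2\kappa)I=(L/2)I$. So we may take

$$\omega(S)=(2\kappa)^{s-1}\sum_{\mathcal T}\prod_{e\in\mathcal T}\gamma_e\prod_{j\in S}\sqrt{d_j!}.$$

To sum over $S\ni j$, sum over labelled trees on $\{1,\dots,s\}$ with vertex 1 placed at $j$, and divide by $(s-1)!$. Removing leaves one at a time shows that the positions of the other vertices contribute at most $(2\kappa)^{s-1}$.

By Cayley's formula there are $(s-2)!/\prod_i(d_i-1)!$ trees with given degrees, and there are at most $4^s$ degree sequences. Also $\sqrt{d!}/(d-1)!\le2^{d-1}$ and $\sum_i(d_i-1)=s-2$. The total is therefore at most $(2\kappa)^{2s-2}8^s\le A^s$. ∎

### A.1 Proof of Equation (10)

Since $\tilde\Sigma_\lambda\succeq\frac34I$, the ratio of $\psi$ to the density of $Q$ belongs to $L^2(Q)$. The data take finitely many values, so by continuity it suffices to treat polynomials $\phi$.

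*Step 1: reduction to a matrix bound.* For multi-indices $\alpha$, define polynomials $H_\alpha$ by

$$\exp(\xi'x-\tfrac12\xi'\tilde\Sigma_\lambda\xi)=\sum_\alpha H_\alpha(x)\,\xi^\alpha/\sqrt{\alpha!}.$$

Those of different total degrees are orthogonal under $Q$. The Gram matrix of those of degree $k$ is the $k$th symmetric tensor power of $\tilde\Sigma_\lambda$, which is at least $2^{-k}I$. Writing $\phi=\sum_\alpha2^{|\alpha|/2}b_\alpha H_\alpha$, we obtain

$$\sum_\alpha|b_\alpha|^2\le\int|\phi|^2\,dQ.\tag{12}$$

Let $G^1,\dots,G^{K^2}$ be the $N(0,\Sigma)$ vectors whose signs define $\psi$. For the analysis only, introduce an independent $G^0\sim N(0,\tilde\Sigma)$. Lemma 1 applies to these vectors with $\gamma_{jl}=2|\sigma_{jl}|$. Define functions $F_{j,a}$ of $G_j$ by

$$\exp\big(\mathrm i\sqrt\lambda\,zG_j^0+\tfrac12\lambda z^2\big)\prod_r(1+w_r\eta_j^rz)=\sum_{a\ge0}F_{j,a}\frac{z^a}{\sqrt{2^aa!}},\tag{13}$$

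and put $F_\alpha=\prod_jF_{j,\alpha_j}$. Note that $F_{j,0}=1$.

Set $z=\xi_j$ in (13) and multiply over $j$. The product of the exponential factors has expectation $\exp(-\lambda\sum_{j<l}\tilde\sigma_{jl}\xi_j\xi_l)$. Comparison with (9) and (8) now gives

$$\int\phi\psi=E\Big[\sum_\alpha b_\alpha F_\alpha\ \Big|\ \text{data}\Big],\qquad EF_\alpha=0\quad(1\le|\alpha|\le2K).\tag{14}$$

Put $M_{\alpha\alpha'}=EF_\alpha\overline{F_{\alpha'}}$. This matrix is Hermitian, so its largest absolute row sum bounds its quadratic form. By (12), (14) and Jensen's inequality, it remains to prove that

$$\sum_{\alpha'}|M_{\alpha\alpha'}|\le\exp(p\beta^K)\qquad\text{for every }\alpha.\tag{15}$$

*Step 2: bounds for one coordinate.* The $\eta_j^r$ are independent and symmetric, and $\sum_r|w_r\eta_j^r|^2\le36\lambda$ by (7). Insert independent random signs and apply hypercontractivity conditionally on the $\eta_j^r$. This gives $\|e_{j,a}\|_{2L}\le(72L\lambda)^{a/2}/\sqrt{a!}$. Also $\|\mathrm{He}_a(G_j^0)\|_{2L}\le(2L)^{a/2}\sqrt{a!}$.

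The exponential and the product in (13) are independent. Hence

$$\|F_{j,a}\|_{2L}\le(4L\lambda)^{a/2}\sum_{k=0}^a\binom ak^{1/2}6^k\le\epsilon^a,\qquad\epsilon:=14\sqrt{L\lambda}=\frac1{12A}.\tag{16}$$

*Step 3: cumulants.* For a nonempty set $S$ of coordinates, define

$$W(S)=\sum\big|\operatorname{cum}(F_{j,a_j}\overline{F_{j,a_j'}}:j\in S)\big|,\qquad W_0(S)=\sum\big|\operatorname{cum}(F_{j,a_j}:j\in S)\big|.$$

The first sum is over all choices with $(a_j,a'_j)\ne(0,0)$ for each $j\in S$. The second is over all choices with each $a_j\ge1$.

By Lemma 1 and (16), $W(S)\le\omega(S)(3\epsilon)^{|S|}$. Consequently

$$\sum_{S\ni j}2^{|S|}W(S)\le\sum_{s\ge1}(6\epsilon A)^s=1.\tag{17}$$

The cumulants in $W_0$ are much smaller. We claim that, with weights $\omega'$ obeying the same summation bound as $\omega$,

$$\big|\operatorname{cum}(F_{j,a_j}:j\in S)\big|\le\omega'(S)\,(2\epsilon\sqrt\beta)^{\sum_ja_j}.\tag{18}$$

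If $\beta=1/4$, this follows directly from Lemma 1 and (16).

Otherwise $\beta=L\rho<1/4$. Put $t=2\sqrt\rho$ and write $G=t\tilde G+\sqrt{1-t^2}\,G^*$, where $G^*$ is independent standard normal noise and the off-diagonal correlations of $\tilde G$ are those of $G$ divided by $t^2$. The dominating entries $2|\sigma_{jl}|/t^2$ have off-diagonal row sums at most $1/2$, so Lemma 1 applies to $\tilde G$. The cumulant is unchanged when each $F_{j,a}(G_j)$ is replaced by $U_tF_{j,a}(\tilde G_j)$.

Now $F_{j,a}$ is a linear combination of products of $\mathrm{He}_{a-k}(G^0_j)$ with $k$ distinct $\eta_j^r$. The $\eta_j^r$ have mean zero and depend on disjoint sets of Gaussian variables. Thus $F_{j,a}$ has no Hermite component of degree below $a$, and

$$\|U_tF_{j,a}\|_L\le\|U_{t\sqrt{L-1}}F_{j,a}\|_2\le(t\sqrt L\,\epsilon)^a=(2\epsilon\sqrt\beta)^a.$$

This proves (18).

A cumulant is a polynomial without constant term in the expected products over subsets. By (14), the left side of (18) therefore vanishes unless $\sum_ja_j>2K$. Using $\sum_{a\ge1}(2\epsilon)^a\le4\epsilon$, we obtain

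$$\sum_SW_0(S)\le\beta^K\sum_S\omega'(S)(4\epsilon)^{|S|}\le p\beta^K\sum_{s\ge1}3^{-s}\le p\beta^K.\tag{19}$$

*Step 4: the row sums.* Fix $\alpha$, with support $D$. Expand $M_{\alpha\alpha'}$ as a sum, over partitions of $D\cup\operatorname{supp}\alpha'$, of products of cumulants. Take absolute values and sum over $\alpha'$.

A block $S$ that misses $D$ contains only conjugated factors and contributes $W_0(S)$. A block that meets $D$ contributes at most $W(S)$. Hence

$$\sum_{\alpha'}|M_{\alpha\alpha'}|\le\prod_S\{1+W_0(S)\}\ \sum_{\mathcal F}\prod_{S\in\mathcal F}W(S),$$

where $\mathcal F$ ranges over families of disjoint sets that each meet $D$ and together cover it. By (19), the first factor is at most $\exp(p\beta^K)$.

For the second factor, note that $\sum_{S\in\mathcal F}|S|\ge|D|$. Assign each $S\in\mathcal F$ to the smallest element of $S\cap D$; distinct sets receive distinct elements. Then (17) yields

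$$\sum_{\mathcal F}\prod_{S\in\mathcal F}W(S)\le2^{-|D|}\prod_{j\in D}\Big\{1+\sum_{S\ni j}2^{|S|}W(S)\Big\}\le1.$$

This proves (15), and with it (10). ∎
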